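# Uniqueness of phase retrieval for incoherent mixtures with sufficiently disconnected support

Claude

*Autonomous unpublished manuscript*

Let a known support consist of $N\ge3$ intervals satisfying the separation condition of Crimmins and Fienup. We show that a single Fourier intensity almost always determines an incoherent mixture of at most $N-1$ complex-valued modes on this support, up to unitary mixing, and almost never determines a mixture of $N$ or more. Here "almost" refers both to prevalence and to Baire category. For sampled objects with more than $N/2$ pixels in each piece, Lebesgue-almost every mixture of $r\le N-1$ modes is determined among mixtures of $r$ modes.

## INTRODUCTION

A partially coherent object is described by several mutually incoherent modes $f^1,\dots,f^r$. Its diffraction pattern is the sum of their Fourier intensities,

$$S_f(u)=\sum_j\left|\int f^j(x)e^{-iux}\,dx\right|^2 .$$

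The same sum is recorded when an object passes through several states during one exposure. Throughout this paper the modes are complex-valued functions of one variable.

For one mode on one interval, $S_f$ seldom determines $f$, because nonreal zeros of the transform can be flipped [1,2]. Crimmins and Fienup [3] took the support to be a union $A$ of $N$ intervals, placed so that the cross correlations of the pieces do not overlap. They proved that a single mode is then essentially unique on $A$ when its pieces are nonzero and their transforms share no nonreal zero. Leshem *et al.* [4] reconstructed separated objects from measured data. Jaganathan and Hassibi [5] showed that almost every pair of sampled signals is determined by its cross correlation and its two separate autocorrelations, even among partially coherent competitors.

Two pieces already suffice in Ref. 3, while $N$ pieces supply $N^2-N$ cross correlations. We ask how many incoherent modes this surplus can resolve.

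Mixtures have been reconstructed from many overlapping exposures [6]. For a single exposure, the usual guide is the constraint ratio [7,8], a heuristic count of data against unknowns. For separated intervals it equals

$$\frac{|A-A|}{2|A|}=N-1+\frac{\text{greatest length of a piece}}{|A|},$$

which suggests the answer $N-1$.

The standard rigorous route does not reach this number. At each frequency the data give the off-diagonal entries and the trace of a positive semidefinite $N\times N$ matrix of rank at most $r$. Finding the diagonal is the problem of factor analysis. Anderson and Rubin [9] gave a uniqueness criterion that requires $2r+1\le N$. For real matrices, Bekker and ten Berge [10] proved generic uniqueness below the bound given by counting parameters. In our setting that count compares $N^2-(N-r)^2$ unknowns with $N^2-N+1$ data. Hence no argument that treats one frequency at a time can go beyond

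$$r\le N-\sqrt{N-1}.$$

For three pieces this allows only one mode.

In this paper we prove that the answer is $N-1$ for every $N\ge3$, whatever the lengths of the pieces. The proof couples different frequencies through the fact that the missing diagonal entries are band limited.

## EQUIVALENT SOLUTIONS

A *mixture on $A$* is a finite or infinite sequence $f=(f^1,f^2,\dots)$ in $L^2(A)$ with $\sum\|f^j\|^2<\infty$. Its mutual intensity

$$\Gamma_f(x,y)=\sum_j f^j(x)\overline{f^j(y)}$$

is the kernel of a positive operator of finite trace, and every such operator arises in this way.

A mixture $g$ on $A$ is a *solution* for $f$ if $S_g=S_f$. It is *equivalent* to $f$, written $g\approx f$, if $\Gamma_g=\Gamma_f$. When $f$ has finitely many linearly independent modes, this means that $g=fC$ for a constant matrix with $CC^\dagger=I$, where the dagger denotes the conjugate transpose. We call $f$ *determined* if every solution, with any number of modes, is equivalent to $f$.

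A Borel subset of $L^2(A)^r$ is *prevalent* [11] if there is a random element $X$, with compactly supported law, such that for every fixed $f_0$ the sum $f_0+X$ lies in the set with probability one. In finite dimensions this is the same as having full Lebesgue measure. Prevalent sets are dense. We say that a property holds for *almost every* $f\in L^2(A)^r$ if it holds on a prevalent $G_\delta$ set. It is then also generic in the sense of Baire.

## THE THEOREMS

Let $I_n=[a_n,a_n+\ell_n]$, $n=1,\dots,N$, be numbered so that $0<\ell_1\le\dots\le\ell_N$, and let $A$ be their union. We use the hypothesis of Ref. 3.

**Separation Condition:** For $j\ne k$, the set $I_j-I_k$ is disjoint from every $I_m-I_n$ with $(m,n)\neq(j,k)$.

To a mixture $f$ we attach a matrix $F$ with one row for each piece and one column for each mode:

$$F_{nj}(w)=\int_0^{\ell_n}f^j(a_n+x)e^{-iwx}\,dx,\qquad M_f(u)=F(u)F(u)^\dagger .$$

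Here $w$ is complex and $u$ is real. The matrices $G$ and $M_g$ are attached to $g$ in the same way. Then

$$S_f(u)=\sum_{m,n}e^{-i(a_m-a_n)u}\,M_f(u)_{mn},$$

and the $(m,n)$ term is the transform of a function supported in $I_m-I_n$. By the separation condition, $g$ is therefore a solution for $f$ exactly when

$$M_g-M_f=\operatorname{diag}(\delta_1,\dots,\delta_N),\qquad \delta_1+\dots+\delta_N=0. \tag{1}$$

Each $\delta_n$ is real, bounded and continuous. Its *spectrum*, meaning the support of its Fourier transform, lies in $[-\ell_n,\ell_n]$.

**Theorem 1:** Let $N\ge3$, and let the separation condition hold.

(a) If $1\le r\le N-1$, then almost every $f\in L^2(A)^r$ is determined.

(b) If $r\ge N$, then almost every $f\in L^2(A)^r$ has a nonequivalent solution with $r$ modes.

For example, the support $[1,2]\cup[6,9]\cup[18,20]$ of Ref. 3 resolves two modes but not three. Part (a) does not limit the number of modes of the competing solution, so it has the following consequence.

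**Corollary:** In case (a), for almost every $f$, the operator $\Gamma_f$ is the only positive operator of finite trace on $L^2(A)$ that produces the intensity $S_f$. In particular, $S_f$ determines the number of modes.

There is also a version for sampled objects, where Lebesgue measure is available. Let each $I_n$ now be a set of consecutive integers, called pixels, and replace the integrals over $x$ by sums. The definitions and Eq. (1) carry over.

**Theorem 2:** Let $N\ge3$, and let the sets of pixels satisfy the separation condition.

(a) Suppose that every piece has more than $N/2$ pixels and that $1\le r\le N-1$. Then, for Lebesgue-almost every $f\in(\mathbb C^A)^r$, every solution with at most $r$ modes is equivalent to $f$.

(b) Suppose that all pieces have the same number $m\le N/2$ of pixels and that $r=N-1$. Then Lebesgue-almost every $f$ has a nonequivalent solution with $r$ modes.

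Appendix A constructs one particularly rigid mixture. Theorem 1 is deduced from it in Appendix B, and Theorem 2 in Appendix C.

## CONCLUSIONS

For $N\ge3$ separated intervals the constraint ratio gives the exact answer: $r$ modes are almost always determined if and only if $r$ is smaller than the ratio. The failure at $r=N$ comes from the common zeros of Ref. 3. With $N$ modes, some superposition of them almost always has pieces whose transforms share a nonreal zero.

The results assume exact data and a known set $A$, and they give no estimate of sensitivity to noise. Also, prevalence does not imply probability one for a prescribed random model such as Brownian motion, and we make no claim about such models. In the sampled case, Theorem 2 applies to every random model that has a density.

## APPENDIX A. A MODEL MIXTURE

For an $N\times(N-1)$ matrix $X$, let $V_n(X)$ be $(-1)^n$ times the minor that omits row $n$. The vector $V(X)$ satisfies $V(X)^TX=0$. Put

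$$P_n(X)=|V_n(X)|^2-|V_N(X)|^2,\qquad n<N.$$

Let $f$ have $N-1$ modes, and let $g$ be any solution. Multiply Eq. (1) by $V(F(u))^T$ on the left and by $\overline{V(F(u))}$ on the right. The term $M_f$ drops out, and $M_g$ is positive semidefinite. Therefore

$$\sum_{n<N}P_n(F(u))\,\delta_n(u)\ge0\qquad\text{for all real }u. \tag{2}$$

This use of null vectors is familiar from minimum-trace factor analysis [12]. We construct a matrix for which inequality (2) forces band-limited functions $\delta_n$ to vanish.

**Lemma 1:** Let $c\in\{0,1\}$, and let $(2c+1)\lfloor N/2\rfloor\le d_1\le\dots\le d_N$ be integers. Put $b_n=d_n+c+\frac13$. Call $\delta=(\delta_1,\dots,\delta_{N-1})$ *admissible* if each $\delta_n$ is real, bounded and continuous with spectrum in $[-b_n,b_n]$. Write $\|\delta\|=\max_n\sup|\delta_n|$.

There exist $\eta>0$ and an $N\times(N-1)$ matrix $E(\zeta)$ of polynomials, of degree at most $d_n$ in row $n$, with the following properties.

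(i) The entries of $v=V(E)$ have no common zero. The columns of $E$ are a basis of the space $\mathcal K$ of polynomial vectors $p$ with $\deg p_n\le d_n$ and $v^Tp=0$.

(ii) Every admissible $\delta$ satisfies

$$\sup_u\Big[-\sum_{n<N}P_n\big(E(e^{-iu})\big)\,\delta_n(u)\Big]\ge\eta\|\delta\|. \tag{3}$$

*Proof.* We first place the $\delta_n$ on separate carrier frequencies, two to a carrier. Let $J=\lfloor(N-1)/2\rfloor$ and $t_0=0$. For $j=1,\dots,J$ and $n=N-2j+1$, set

$$q_j=d_n+c,\qquad t_j=t_{j-1}+2q_j+1,\qquad k_n=k_{n-1}=t_j-q_j,$$

$$Q_n(u)=\cos k_nu,\qquad Q_{n-1}(u)=\sin k_nu .$$

If $N$ is even, the index $1$ is left over, and we set $k_1=t_J+1$ and $Q_1(u)=\cos k_1u$.

Let $D=\sum d_n$, and use $2d_n\le d_n+d_{n+1}$. For odd $N$ this gives
$$t_J\le D-d_1+J(2c+1)\le D,$$
and for even $N$ it gives
$$t_J\le D-d_1-d_2+J(2c+1)\le D-d_1-1.$$
In both cases

$$k_n\le D-d_n,\qquad n<N. \tag{4}$$

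Suppose that $\delta$ is admissible and that $T=\sum Q_n\delta_n\ge0$. We claim that $\delta=0$.

The $j$th pair contributes $\operatorname{Re}[(\delta_n-i\delta_{n-1})e^{ik_nu}]$ to $T$. The function in brackets has spectrum in $[t_{j-1}+\frac23,\,t_j+\frac13]$, and these bands are disjoint. For even $N$ we also have $k_1-b_1>\frac23$. Thus $T$ has no spectrum in $(-\frac23,\frac23)$. Its convolution with a Fejér kernel of spectrum $[-\frac12,\frac12]$ is then zero. Since $T\ge0$, it follows that $T=0$.

If $N$ is even, only $\delta_1e^{ik_1u}$ contributes to $T$ at frequencies above $t_J+\frac13$. Hence $\delta_1$ has no spectrum in $(-\frac23,\infty)$. The spectrum of a real function is symmetric, so $\delta_1=0$. For either parity, disjointness of the bands now gives $\delta_n-i\delta_{n-1}=0$ for each pair. This proves the claim.

It follows that, for some $\eta>0$ and all admissible $\delta$,

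$$\sup_u\Big[-\sum Q_n\delta_n\Big]\ge2\eta\|\delta\|. \tag{5}$$

Otherwise there is a sequence of admissible $\delta$ of norm one for which the left side has upper limit at most zero. After translating by multiples of $2\pi$, each has $\max_n|\delta_n|\ge\frac12$ somewhere in $[0,2\pi]$. By Bernstein's inequality a subsequence converges locally uniformly. Its limit is admissible and nonzero and has $T\ge0$, contrary to the claim.

Next we realize the $Q_n$ approximately by minors. Put $v_N^0=\sqrt5/2$ and $v_n^0=1+\frac12\theta_n\zeta^{k_n}$, where $\theta_n=1$ for a cosine and $\theta_n=i$ for a sine. At $\zeta=e^{-iu}$ we have $|v_n^0|^2-|v_N^0|^2=Q_n$. By inequality (4), $v^0$ lies in the space of polynomial vectors $v$ with $\deg v_n\le D-d_n$. In this space consider two conditions:

1. $\deg v_N=D-d_N$.
2. The map $p\mapsto v^Tp$ is a bijection from the vectors with $\deg p_n<d_n$ onto the polynomials of degree less than $D$.

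Each says that a polynomial in the coefficients of $v$ is nonzero. Each can be satisfied, the second by $v_n=\zeta^{d_1+\dots+d_{n-1}}$. Hence both hold on a dense set. Choose such a $v$ so close to $v^0$ that

$$\sum_{n<N}\big|\,|v_n|^2-|v_N|^2-Q_n\big|\le\eta\qquad\text{at every }\zeta=e^{-iu}. \tag{6}$$

Since $1$ lies in the range of the bijection, the $v_n$ have no common zero.

Define $\mathcal K$ from this $v$. Counting coefficients gives $\dim\mathcal K\ge(D+N)-(D+1)=N-1$. Map $p\in\mathcal K$ to the coefficients of $\zeta^{d_n}$ in $p_n$ for $n<N$. If these vanish, then $\deg p_N<d_N$ by condition 1, and so $p=0$ by condition 2. The map is therefore an isomorphism onto $\mathbb C^{N-1}$.

Let the columns of $E$ be the preimages of the standard basis. Then $V_N(E)$ has degree exactly $D-d_N$, so $E$ has rank $N-1$ over the rational functions. Consequently $V(E)$ is a rational multiple of $v$. The multiplier is a polynomial because the $v_n$ have no common zero, and it is a nonzero constant by condition 1. After rescaling one column, $V(E)=v$. This gives (i), and (ii) follows from inequalities (5) and (6). ∎

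## APPENDIX B. PROOF OF THEOREM 1

### Case I: $r\le N-1$

Choose the unit of length so that $\ell_1>3N$. Apply Lemma 1 with $c=1$ and $d_n=\lceil\ell_n\rceil-1$. Then

$$d_n<\ell_n,\qquad b_n\ge\ell_n+\tfrac13 .$$

From now on write $E(u)$ for $E(e^{-iu})$, and give matrices the Euclidean norm. We fix the following constants, which depend only on the model.

- Let $C_0=\sup_u\sum_n|P_n(E(u))|$.
- Choose $\beta>0$ so that $\|X-E(u)\|\le\beta$ implies $\sum_n|P_n(X)-P_n(E(u))|\le\eta/2$ for every $u$.
- Choose $K>0$ so large that $\varepsilon=2e^{-K/3}$ satisfies $(2+4C_0/\eta)\varepsilon\le e^{-1}$.
- Put $R=(\ell_N+1)K^2$.

Until further notice $f$ has $N-1$ modes. Call a real number $x$ *good* if there is a complex $a\ne0$ such that

$$\|aF(u)-E(u)\|\le\beta\qquad\text{for }|u-x|\le R .$$

**Lemma 2:** Suppose that, along some sequence $U\to\infty$, the points of $[U,2U]$ that are not good have measure $o(U)$. Then $M_g=M_f$ for every solution $g$.

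*Proof.* Suppose that the $\delta_n$ in Eq. (1) are not all zero, and let $\varphi=\log\max_{n<N}|\delta_n|$ on the real line. Each $\delta_n$ is bounded there and is entire of exponential type at most $\ell_n$. Two standard properties of such functions [13, Chap. III] give

$$\int\frac{|\varphi(u)|}{1+u^2}\,du<\infty,\qquad \log|\delta_n(u\pm iK)|\le\ell_nK+(\Pi*\varphi)(u), \tag{7}$$

where $\Pi(t)=K/[\pi(K^2+t^2)]$.

The function $\Pi*\varphi$ is continuous and is $O(1+u^2)$. Place it on both edges of the strip $|\operatorname{Im}w|<K$, and let $H$ be its Poisson integral in the strip. Then $H$ is even in $\operatorname{Im}w$ and has at most quadratic growth. On the real axis,

$$H=\kappa*\varphi,\qquad \kappa=\Pi*\frac1{2K\cosh(\pi t/2K)} .$$

The kernel $\kappa$ is an even probability density, and $\kappa(t)=O(1/(1+t^2))$.

By the symmetry of $H$, there is a function $\Theta$, analytic in the strip and positive on the real axis, with $|\Theta|=e^{-H}$. Relations (7) and the Phragmén–Lindelöf principle give $|\Theta\delta_n|\le e^{\ell_nK}$ throughout the strip. In particular,

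$$\kappa*\varphi-\varphi\ge-\ell_NK\qquad\text{on the real line}. \tag{8}$$

We improve this at a good point $x$. Set

$$\gamma_n(w)=\frac{\Theta(w)\,\delta_n(w)}{\cosh[(w-x)/K]},\qquad n<N .$$

In the strip the denominator has modulus at least $\frac12\cosh[(\operatorname{Re}w-x)/K]$. Hence $\gamma_n$ has $L^1$ norm at most $2\pi Ke^{\ell_nK}$ on each horizontal line. Shifting the contour bounds its Fourier transform at $\xi$ by $2\pi Ke^{(\ell_n-|\xi|)K}$. Discarding the frequencies $|\xi|>b_n$ therefore changes $\gamma_n$ on the real axis by at most $2e^{(\ell_n-b_n)K}\le\varepsilon$. We obtain an admissible $\gamma^\circ$ with $\|\gamma-\gamma^\circ\|\le\varepsilon$.

On the real axis $\gamma$ is a positive function times $\delta$, and $P_n(aF)=|a|^{2N-2}P_n(F)$. For $|u-x|\le R$, inequality (2) and the choice of $\beta$ thus give

$$-\sum_nP_n(E(u))\,\gamma_n(u)\le\tfrac12\eta\|\gamma\| .$$

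For $|u-x|>R$ we have $|\gamma_n(u)|\le2e^{\ell_NK-R/K}\le\varepsilon$, so the same expression is at most $C_0\varepsilon$. Applying inequality (3) to $\gamma^\circ$, we find

$$\eta(\|\gamma\|-\varepsilon)\le\tfrac12\eta\|\gamma\|+2C_0\varepsilon .$$

Hence $\|\gamma\|\le(2+4C_0/\eta)\varepsilon\le e^{-1}$. Evaluation at $x$ yields

$$(\kappa*\varphi)(x)-\varphi(x)\ge1\qquad\text{at every good }x. \tag{9}$$

Let $\chi\ge0$ be smooth and supported in $[1,2]$, with integral one, and put $\chi_U(x)=\chi(x/U)$. By inequalities (8) and (9), along the given sequence,

$$\int\varphi\,(\kappa*\chi_U-\chi_U)\,dx=\int(\kappa*\varphi-\varphi)\,\chi_U\,dx\ge U-o(U). \tag{10}$$

Since $\kappa$ is even, taking second differences of $\chi_U$ gives

$$|\kappa*\chi_U-\chi_U|\le C\int\kappa(t)\min(1,t^2/U^2)\,dt=O(1/U).$$

For $|x|>4U$ the decay of $\kappa$ gives the bound $O(U/x^2)$. The left side of relation (10) is therefore at most

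$$CU\int\frac{|\varphi(x)|}{U^2+x^2}\,dx .$$

This is $o(U)$ by relations (7) and dominated convergence, which is a contradiction. ∎

The next lemma plays the role of the common-zero argument of Ref. 3. Its polynomial counterpart is known in blind channel identification [14].

**Lemma 3:** Put $L=\ell_1+\dots+\ell_{N-1}$. Suppose that

(i) $F(w)$ has rank $N-1$ for every complex $w$, and

(ii) $V_N(F)$ is the transform of a function whose support has convex hull $[0,L]$.

Then $M_g=M_f$ implies $g\approx f$.

*Proof.* For real $u$, the equality $GG^\dagger=FF^\dagger$ and (i) give $G(u)=F(u)\Phi(u)$ with $\Phi\Phi^\dagger=I$. By Cramer's rule,

$$\Phi_{kj}\,V_n(F)=V_n(F^{kj}),\qquad n=1,\dots,N,$$

where $F^{kj}$ is $F$ with its $k$th column replaced by the $j$th column of $G$.

By (i), $\Phi_{kj}$ extends to an entire function. An entire quotient of functions of exponential type has exponential type. Since $|\Phi_{kj}|\le1$ on the real axis, $\Phi_{kj}$ is the transform of a distribution with compact support.

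Now $V_N(F^{kj})$ is the transform of a function supported in $[0,L]$. Convex hulls of compact supports add under convolution [15, Theorem 4.3.3]. By (ii), the distribution is therefore supported in $\{0\}$. Thus $\Phi_{kj}$ is a polynomial bounded on the real axis, and hence a constant. So $g=f\Phi$ with $\Phi\Phi^\dagger=I$. ∎

It remains to show that the hypotheses of these lemmas hold on a prevalent set.

*Step 1: the hypothesis of Lemma 2.* Let $U\ge U_0=1/\min_n(\ell_n-d_n)$. Regard the coefficients of row $n$ of $E$ as point masses at $a_n,\dots,a_n+d_n$, and convolve them with $U^{1/2}1_{[0,1/U]}$. This gives $\mu_U\in L^2(A)^{N-1}$, with norm bounded independently of $U$ and with matrix

$$U^{-1/2}s(u/U)\,E(u),\qquad s(t)=\int_0^1e^{-itx}\,dx .$$

Note that $|s'|\le1$ on the real line and that $|s|\ge\frac12$ on $[1,2]$.

Choose $U_1,U_2,\dots$ independently, with $U_j$ uniform on the set $\{2^iU_0:\ j<i\le j+8^j\}$, and put

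$$X=\sum_{j\ge1}2^{-j}\mu_{U_j}.$$

The law of $X$ has compact support. Fix $f_0$, and let $F$ be the matrix of $f_0+X$. Let $Y_j$ be the matrix of $f_0+X-2^{-j}\mu_{U_j}$, and put $\rho_j=\|Y_j\|^2+\|Y_j'\|^2$.

By Parseval's identity, $\int\rho_j$ is bounded by a constant that depends only on $f_0$ and the model. The function $\rho_j$ is independent of $U_j$, and no point lies in more than four of the possible intervals $[U_j/2,4U_j]$. The integral of $\rho_j$ over this interval therefore has expectation $O(8^{-j})$. Multiplying by $4^j$ and summing shows that, almost surely,

$$\int_{U_j/2}^{4U_j}\rho_j\,du=o(4^{-j}).$$

We also have the elementary bound $\sup_{|u-x|\le R}\|Y_j(u)\|^2\le C_R\int_{x-R}^{x+R}\rho_j$. By Chebyshev's inequality,

$$\sup_{|u-x|\le R}\|Y_j(u)\|\le\tfrac14\beta\,2^{-j}U_j^{-1/2}$$

for all $x\in[U_j,2U_j]$ outside a set of measure $o(U_j)$. For such $x$, take $a=2^jU_j^{1/2}/s(x/U_j)$. Then

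$$\|aF(u)-E(u)\|\le\tfrac12\beta+O(1/U_j)\qquad\text{for }|u-x|\le R,$$

so $x$ is good when $j$ is large. Thus $f_0+X$ almost surely satisfies the hypothesis of Lemma 2.

*Step 2: the hypotheses of Lemma 3.* Let $W$ be the finite-dimensional space of mixtures of $N-1$ modes in which each piece of each mode is a linear combination of $1$ and $e^x$. On any interval the transforms of these two functions have no common zero. So, for every complex $w$, evaluation of the matrix at $w$ maps $W$ onto the space of all $N\times(N-1)$ matrices.

Fix $f_1\in L^2(A)^{N-1}$. The matrices of rank less than $N-1$ have complex codimension two. The pairs $(w,z)\in\mathbb C\times W$ for which the matrix of $f_1+z$ loses rank at $w$ therefore form an analytic set of dimension $\dim W-1$. Its projection to $W$ is null, so (i) holds for almost every $z$.

For (ii), let $h\in W$ have $j$th mode $1_{I_j}$. Along any line $f+th$, the inverse transform of $V_N$ is a polynomial in $t$ of degree $N-1$. Its coefficients are functions supported in $[0,L]$. The leading coefficient is
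$$\pm1_{[0,\ell_1]}*\dots*1_{[0,\ell_{N-1}]},$$
whose support is all of $[0,L]$. If the support of the polynomial missed a given endpoint for $N$ values of $t$, then by interpolation the support of the leading coefficient would miss it too. Hence (ii) fails at only finitely many points of each such line. By Fubini's theorem it holds for $f_1+z$ for almost every $z$.

Let $Z$ be uniform on the unit ball of $W$ and independent of $X$. Apply Step 1 conditionally on $Z$, and Step 2 conditionally on $X$. By Lemmas 2 and 3, for every $f_0$ the mixture $f_0+X+Z$ is almost surely determined.

*Step 3: fewer modes.* If $f$ is determined, so is the mixture of its first $r$ modes. Indeed, appending the other modes to a solution for the shorter mixture gives a solution for $f$, and mutual intensities add. For $r<N-1$ we therefore pad $f_0$ with zero modes and use the first $r$ modes of $X+Z$.

*Step 4: the determined mixtures form a $G_\delta$ set.* Take an orthonormal basis $(\psi_i)$ of $L^2(A)$, and put

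$$\operatorname{dist}(\Gamma,\Gamma')=\sum_{i,j}2^{-i-j}\,|\langle(\Gamma-\Gamma')\psi_i,\psi_j\rangle| .$$

Let $B_k$ be the set of $f\in L^2(A)^r$ that have a solution $g$ with $\operatorname{dist}(\Gamma_f,\Gamma_g)\ge1/k$. The determined mixtures form the complement of $\bigcup_kB_k$, so it suffices to show that $B_k$ is closed.

Let $f_\nu\to f$ with $f_\nu\in B_k$, and let $g_\nu$ be corresponding solutions. By Parseval's identity, $\operatorname{tr}\Gamma_{g_\nu}=\operatorname{tr}\Gamma_{f_\nu}$, which is bounded. A subsequence of $\Gamma_{g_\nu}$ thus converges in the weak operator topology to a positive operator $\Gamma_g$ of finite trace. The number $S_g(u)$ is the quadratic form of $\Gamma_g$ at the function $e^{iux}1_A(x)$, so $S_g=S_f$. The inequality for the distance also passes to the limit. Hence $f\in B_k$.

This completes the proof for Case I.

### Case II: $r\ge N$

We alter only the first $N$ modes, so we may assume that $r=N$. Define $W$ as in Step 2, now with $N$ modes, and fix $f_0$. The pairs $(u,z)\in\mathbb R\times W$ for which the matrix of $f_0+z$ is singular at $u$ have real codimension two. For almost every $z$, the determinant therefore has no real zero. It has exponential type and tends to zero at both ends of the real axis. By Hadamard's factorization theorem it must have a zero, which is then nonreal.

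Thus the set of $f$ for which $\det F$ is not identically zero and has a nonreal zero $w_0$ is prevalent. It is open by Hurwitz's theorem.

For such an $f$, mix the modes by a constant unitary matrix so that the first column of $F$ vanishes at $w_0$. Multiply this column by $(w-\bar w_0)/(w-w_0)$. By the Paley–Wiener theorem, each piece remains in its own interval, and $M_f$ is unchanged. The first mode is nonzero, and the new mode is not a constant multiple of it. Hence the mutual intensity changes. This completes the proof of Theorem 1.

## APPENDIX C. PROOF OF THEOREM 2

### Case I: More than $N/2$ pixels in each piece

By the argument of Step 3 and Fubini's theorem, it suffices to treat $r=N-1$. Let $I_n$ have $d_n+1$ pixels, with the $d_n$ in increasing order, and apply Lemma 1 with $c=0$. Let $\mu$ be the sampled mixture whose matrix is $E$.

We pass from $\mu$ to almost every mixture by the stress argument that Connelly [16] used for bar frameworks. Singer and Cucuringu [17] brought stresses into matrix completion. Regard $\Psi(f)=S_f$ as a real polynomial map on $\mathcal X=(\mathbb C^A)^r$.

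*Step 1: the derivative.* If the modes of $f$ are independent, the kernel of $d\Psi_f$ contains the $r^2$-dimensional space

$$\{fC:\ C+C^\dagger=0\}. \tag{11}$$

We show that at $\mu$ the kernel is no larger. Let $Y$ be the matrix of a vector in the kernel. By the separation condition, $YE^\dagger+EY^\dagger$ is diagonal with trace zero. Its entries $\delta_n$ are real trigonometric polynomials of degree at most $d_n$. Multiplication by $v^T$ and $\bar v$ gives $\sum P_n(E)\delta_n=0$, so $\delta=0$ by inequality (3).

It follows that $v^TYE^\dagger=0$, and hence $v^TY=0$. By Lemma 1(i), $Y=EC$ with $C$ constant, and then $C+C^\dagger=0$.

Consequently $d\Psi$ attains its greatest rank $\rho$ at $\mu$. For almost every $f$, the rank is $\rho$ and the kernel is the space (11).

*Step 2: a stress.* A real linear functional $\lambda$ on the intensities defines a Hermitian matrix $\Lambda$ on $\mathbb C^A$ through

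$$\lambda(\Psi(f))=\sum_j\langle\Lambda f^j,f^j\rangle .$$

Call $\lambda$ a *stress* of $f$ if it annihilates the range of $d\Psi_f$. This is equivalent to $\Lambda f^j=0$ for all $j$.

Consider the finite-dimensional space of functions $\sum_{n<N}P_n(E)\delta_n$, where $\delta_n$ runs over the real trigonometric polynomials of degree at most $d_n$. By inequality (3), it contains no nonnegative function except zero. Hence some strictly positive continuous weight $\omega$ on $[0,2\pi]$ is orthogonal to the whole space. Otherwise the convex cone of functionals given by such weights could be separated from zero, which would produce a nonzero nonnegative function in the space.

For a single mode $g$ with column $G$, we then have

$$\int_0^{2\pi}\omega\,|v^TG|^2\,du=\int_0^{2\pi}\omega\Big[\sum_{m\ne n}v_m\bar v_n(M_g)_{mn}+|v_N|^2\operatorname{tr}M_g\Big]du .$$

By the separation condition, the right side is a linear functional $\lambda$ of $S_g$. The left side shows that $\Lambda$ has kernel $\mathcal K$, of dimension $r$. Thus $\lambda$ is a stress of $\mu$. This form extends the two-signal certificate of Ref. 5, and the weight makes up for the unknown diagonal.

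Choose a $\rho\times\rho$ minor of $d\Psi$ that is nonzero at $\mu$. Cramer's rule extends $\lambda$ to a stress $\lambda_f$ of $f$ that depends rationally on the real coordinates of $f$. Outside a proper algebraic set, the rank of $\Lambda_f$ is at least its value at $\mu$. For almost every $f$, the kernel of $\Lambda_f$ is therefore exactly the span of the modes of $f$.

*Step 3: uniqueness.* The real Zariski closure $\mathcal V$ of $\Psi(\mathcal X)$ is irreducible of dimension $\rho$. The preimage of its singular set is a proper algebraic subset of $\mathcal X$. So, for almost every $f$, $\mathcal V$ is a manifold near $\Psi(f)$, and its tangent space there is the range of $d\Psi_f$.

Let $g\in\mathcal X$ satisfy $\Psi(g)=\Psi(f)$. The range of $d\Psi_g$ lies in the same tangent space, so $\lambda_f$ is also a stress of $g$. By Step 2, $g=fC$ for a constant $r\times r$ matrix $C$. Then

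$$0=\Psi(g)-\Psi(f)=\tfrac12\,d\Psi_f\big(f(CC^\dagger-I)\big).$$

By Step 1, the Hermitian matrix $CC^\dagger-I$ is also skew-Hermitian, so it is zero. Hence $g\approx f$. This completes the proof for Case I.

### Case II: $m\le N/2$ pixels in each piece

The mutual intensities of rank $r=N-1$ form a connected real-analytic manifold $\mathcal M$ of dimension $2rNm-r^2$. The map $f\mapsto\Gamma_f$ is a submersion onto $\mathcal M$ where the modes are independent. It therefore suffices to treat almost every $\Gamma\in\mathcal M$.

The intensities lie in the space of real trigonometric polynomials with frequencies in $A-A$. Its dimension is

$$(N^2-N+1)(2m-1)=\dim\mathcal M+2m-N .$$

If the generic rank of $\Gamma\mapsto S$ on $\mathcal M$ is less than $\dim\mathcal M$, the constant-rank theorem gives a continuum of solutions through almost every $\Gamma$.

Otherwise $2m=N$, the two dimensions agree, and the map is a local diffeomorphism almost everywhere. It is proper on the positive semidefinite matrices of rank at most $r$, because $\operatorname{tr}\Gamma$ is the mean of $S$. The image $T$ of the matrices of rank less than $r$ is closed and semialgebraic, of codimension at least $2Nm-2r+1\ge3$. Hence the complement of $T$ is connected.

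Over this complement the map has a degree modulo two. The degree is zero, since the constant $-1$ is not an intensity. By Sard's theorem, almost every $\Gamma$ is sent to a regular value outside $T$. That value has an even number of preimages in $\mathcal M$, and hence at least two. This completes the proof of Theorem 2.
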